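\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\toN}{\xrightarrow{d}\mathcal N(0,1)}
\DeclareMathOperator*{\av}{av}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\begin{document}
\title{Short Proofs of Limit Theorems for U-Statistics\\ under Clustering and Weak Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the limit theorems of \citet{T26} for order-$k$ $U$-statistics of clustered, $m$-dependent and near-epoch-dependent data. One covariance count bounds the whole non-linear remainder by a multiple of $d/n$ when each observation is linked to at most $d$ observations. Near-epoch dependence is handled by applying that bound each time the approximation window doubles, and adding up a geometric series. The only limit theorem used is Lindeberg's for independent summands. The argument also proves more: under near-epoch dependence the remainder is $O(1/n)$ in $L_2$ rather than $o_p(n^{-1/2})$, and the approximation exponent needed for normality falls from $\eta>1$ to $\eta>1/2$. Consistency of the cluster-robust and HAC variance estimators follows by the same method.
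\end{abstract}

\section{Introduction}
Gini's mean difference, L-moments and rank correlations are averages of a kernel over all pairs or triples in a sample. Inference for such $U$-statistics rests on replacing the average by its first-order projection, which is an ordinary sum. \citet{T26} justifies this replacement for unbounded kernels of any fixed order $k$, without stationarity, under three sampling schemes: independent clusters of growing and unequal sizes, exact $m$-dependence, and near-epoch dependence (NED) on i.i.d.\ innovations. The main result there consists of Theorems $1'$, $2'$ and $3'$, one for each scheme. The proof arranges the sample in columns, expands the kernel into all its Hoeffding components, bounds each component on each tuple of columns, and corrects for a miscount in the projection. Under NED it adds a window that grows with $n$ and balances four error terms. Normality of the projection is imported from central limit theorems for dependent sums.

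Two observations replace these steps. The first is that the remainder need not be decomposed. Once the linear terms are removed from the kernel, what is left at a tuple of independent observations is orthogonal to what is left at a second tuple, unless two of its indices are linked to that second tuple. The proportion of such pairs is $O(d^2/n^2)$, where $d$ bounds the number of links of an index. The second observation is that the resulting bound is proportional to the $L_2$ norm of the kernel. It is therefore best applied to the \emph{difference} between two successive finite-window approximations, which is small.

For clustered samples, \citet{HL19} proves the central limit theorem for sums and the consistency of cluster-robust variances. The Lindeberg calculation used below is a scalar version of that argument. \citet{L26} treats order-$2$ $U$-statistics under more general cross-sectional dependence by Stein's method, assuming third moments.

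For time series, the separation of tuples with independent coordinates from the rest goes back to \citet{S63}. Counting the covariances that do not vanish goes back to \citet{H48}, and is used for stationary $m$-dependent data by \citet{J23}. The link formulation is taken from \citet{T26}. \citet{HW04} uses finite-window approximation for order-$2$ statistics of stationary processes, and \citet{F17} treats general orders under NED on a mixing base. The closest antecedent of the second observation is \citet{G21}, which writes a stationary order-$2$ statistic as a series of finite-window $U$-statistics and splits each of them into $U$-statistics of independent blocks. Summing over successively wider windows, including geometrically growing ones, is also a standard device for partial sums; see, e.g., \citet{LXW13}. \citet{JW26} obtains Berry--Esseen bounds for Studentised order-$2$ statistics with Lipschitz kernels.

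The contribution is the combination of these ideas, and it has three consequences. First, the three limit theorems follow from one counting lemma and Lindeberg's theorem. Columns, higher-order projections, the count correction and the growing window all disappear, as do the appeals to \citet{HL19} and \citet{D94}. Second, the time-series results become stronger. The NED remainder attains the i.i.d.\ rate $1/n$, slower approximation rates are allowed, and uniform integrability is needed only for squared kernels. Third, the same count gives consistency of both variance estimators, for every HAC bandwidth with $h_n\to\infty$ and $h_n=o(n)$.

Section~\ref{sec:two} introduces the sampling schemes and illustrates the argument for pairs. Section~\ref{sec:k} states the limit theorems, Section~\ref{sec:inf} treats variance estimation, and Section~\ref{sec:con} concludes. Complete proofs are in the supplement that follows the references.

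\paragraph{Notation:} The order $k\ge2$ is fixed, $n\geq 2k$, and $[n]:=\{1,\dots,n\}$. The letters $I,J$ denote $k$-element subsets of $[n]$, and $W_I:=(W_i)_{i\in I}$. The symbols $\av_I$ and $\av_{I\ni i}$ denote arithmetic means over all such sets and over those containing $i$. For a symmetric measurable kernel $\varphi$, the $U$-statistic is $U_n:=\av_I\varphi(W_I)$. The $L_p$ norm is $\|\cdot\|_p$. Uniform integrability (UI) is always over all $n$ and all indices. Constants $C$ may vary from line to line, but do not depend on $n$, on indices, or on the NED window.

\section{Order-\texorpdfstring{$2$}{2} Theory}\label{sec:two}
This section states the sampling assumptions and shows how each enters when $k=2$. The formal results for pairs are special cases of those in Section~\ref{sec:k}.

\subsection{Clustered sampling}
Let $\G_1,\dots,\G_G$ partition $[n]$, with $n_g:=\#\G_g$ and $m_n:=\max_g n_g$.

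\begin{assumption}[Sampling]\label{a:ind}
The vectors $(W_i)_{i\in\G_g}$, $g\in[G]$, are independent.
\end{assumption}

\begin{assumption}[Cluster sizes]\label{a:size}
For some $r\in[2,\infty)$, $\sum_g n_g^r\le Cn^{r/2}$; moreover, $m_n^2/n\to0$.
\end{assumption}

For $i,j$ in different clusters, suppose $\varphi(W_i,W_j)$ has mean zero, and let $H_{ij}$ be what remains after subtracting its conditional expectations given $W_i$ and given $W_j$. If the cluster of $i$ contains neither $i'$ nor $j'$, integrating out $W_i$ gives $\E[H_{ij}H_{i'j'}]=0$. The same holds for $j$. Only a proportion $O(m_n^2/n^2)$ of the covariances can therefore be non-zero. Same-cluster pairs make up a proportion $O(m_n/n)$ of all pairs, so the whole remainder has $L_2$ norm $O(m_n/n)$.

\subsection{Exact \texorpdfstring{$m$}{m}-dependence}
A sequence is \emph{$m$-dependent} if $(W_i)_{i\le s}$ and $(W_i)_{i>s+m}$ are independent for every $s$. Then $W_A$ and $W_{A'}$ are independent whenever the finite index sets $A$ and $A'$ are more than $m$ apart. Indeed, when $A\cup A'$ is listed in increasing order, its maximal runs from a single set are mutually independent by induction. The count above thus applies with $2m+1$ in place of $m_n$.

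\subsection{Near-epoch dependence}
\begin{assumption}[NED]\label{a:ned}
Each $W_i$ is a Euclidean random vector that is a measurable function of an i.i.d.\ sequence $(\mathcal E_t)_{t\in\mathbb Z}$. There are constants $\nu_m\to0$ such that $\|W_i-W_i^{(m)}\|_2\le\nu_m$ for all $i$ and all $m\ge0$, where
\[
W_i^{(m)}:=\E\big[W_i\mid \mathcal E_t:\ i-\lfloor m/2\rfloor\le t\le i+\lceil m/2\rceil\big].
\]
\end{assumption}

Suppose that replacing $W$ by $W^{(m)}$ changes the kernel by $O(m^{-\eta})$ in $L_2$. The change from window $m$ to window $2m$ is then a kernel of that size, evaluated on $2m$-dependent data. It adds $O(m^{-\eta}\cdot m/n)$ to the remainder. When $\eta>1$, these contributions sum to $O(1/n)$ over the powers of two.

\section{Order-\texorpdfstring{$k$}{k} Theory}\label{sec:k}
Each scheme has a first-order projection $X_i$, defined below, which is a centred function of $W_i$ and may depend on $n$. In every case, write
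\[
S_n:=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad \sigma_n:=\|S_n\|_2,\qquad R_n:=U_n-\frac kn\sum_{i=1}^nX_i .
\]
The projections are those of \citet{T26}, whose normalisers $\sigma_{n,k}$ and $\sigma_{n,m,k}$ equal $k\sigma_n$. The $L_2$ bounds below imply the bounds in probability stated there.

\subsection{Clustered order-\texorpdfstring{$k$}{k} CLT}
Call $I$ \emph{generic} if its members lie in distinct clusters. For large $n$ every index belongs to a generic set, and the projection is
\begin{equation}\label{eq:proj}
X_i:=\av_{I\ni i,\ I\text{ generic}}\E[\varphi(W_I)\mid W_i].
\end{equation}

\begin{theorem}\label{t:clus}
Let Assumptions~\ref{a:ind} and~\ref{a:size} hold. Suppose that $\{|\varphi(W_I)|^r\}$ is UI and that $\E\varphi(W_I)=0$ for generic $I$. Then (a) $\|R_n\|_2=O(m_n/n)$; (b) $\|U_n\|_2=O(\sqrt{m_n/n})=o(1)$. If also $\sigma_n\ge\lambda>0$, then (c) $\sqrt n\,U_n/(k\sigma_n)\toN$.
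\end{theorem}
\noindent This is Theorem $1'$ of \citet{T26}.

\subsection{Order-\texorpdfstring{$k$}{k} fixed-\texorpdfstring{$m$}{m} CLT}
Now call $I$ generic if its members are pairwise more than $m$ apart, and define $X_i$ by \eqref{eq:proj}.

\begin{theorem}\label{t:mdep}
Let $(W_i)$ be $m$-dependent for a fixed $m\ge0$. Suppose that $\{\varphi(W_I)^2\}$ is UI and that $\E\varphi(W_I)=0$ for generic $I$. Then (a) $\|R_n\|_2=O((m+1)/n)$; (b) $\|U_n\|_2=O(\sqrt{(m+1)/n})$. If also $\sigma_n\ge\lambda>0$, then (c) $\sqrt n\,U_n/(k\sigma_n)\toN$.
\end{theorem}
\noindent This contains Theorem $2'$ of \citet{T26}, where part (c) requires a power $r>2$.

\subsection{Order-\texorpdfstring{$k$}{k} NED CLT}
For each $j$, let $(W_j^*,(W_j^{*(m)})_{m\ge0})$ be a copy of $(W_j,(W_j^{(m)})_{m\ge0})$. The copies are independent of one another and of the innovations, and $\E^*$ integrates over them alone. The date-specific independent-copy projection is
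\[
X_i:=\av_{I\ni i}\E^*\varphi(W_i,W^*_{I\setminus i}).
\]
The next condition is Assumption $5'$ of \citet{T26}, with the held-fixed arguments listed explicitly.

\begin{assumption}[Kernel perturbation]\label{a:ker}
For $i\in I$ and $m\ge0$, let $Z=(Z_j)_{j\in I\setminus i}$ have either $Z_j\in\{W_j,W_j^{(m)}\}$ for all $j$, or $Z_j\in\{W_j^*,W_j^{*(m)}\}$ for all $j$. Put $D:=\varphi(W_i,Z)-\varphi(W_i^{(m)},Z)$. One of the following holds uniformly over all these choices.
\begin{enumerate}
\item[(a)] $\|D\|_2\le C\|W_i-W_i^{(m)}\|_2^\alpha$ for some $\alpha\in(0,1]$. In this case set $\rho_m:=\nu_m^\alpha$.
\item[(b)] $|D|\le L\,\|W_i-W_i^{(m)}\|$, where $L=L(W_i,W_i^{(m)},Z)\ge0$ satisfies $\E[L\ind{L>M}]=O(M^{-\delta})$ as $M\to\infty$ for some $\delta>0$. Both $\varphi(W_i,Z)$ and $\varphi(W_i^{(m)},Z)$ are bounded in $L_r$ for some $r>2$. In this case set $\tau:=(1+\delta)(r-2)/(2r)$ and $\rho_m:=\nu_m^{\tau/(1+\tau)}$.
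\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:ned}
Let Assumptions~\ref{a:ned} and~\ref{a:ker} hold, with $\rho_m=O(m^{-\eta})$ for some $\eta>1/2$. Suppose that $\{\varphi(W_I^{(m)})^2\}$ is UI for each $m\geq0$ and that $\E\varphi(W_I^*)=0$ for all $I$. Then (a) $\|R_n\|_2=O(n^{-\gamma})$ for every $\gamma\in(0,1]$ with $\gamma<\eta$, and in particular $\|R_n\|_2=o(n^{-1/2})$; (b) $\|U_n\|_2=O(n^{-1/2})$. If also $\sigma_n\ge\lambda>0$, then (c) $\sqrt n\,U_n/(k\sigma_n)\toN$.
\end{theorem}
\noindent This contains Theorem $3'$ of \citet{T26}, which assumes $\eta>1$ and stronger integrability. For such $\eta$, part (a) gives $\|R_n\|_2=O(1/n)$.

\section{Feasible Inference}\label{sec:inf}
Both variance estimators are built from the empirical projection $\hat X_i:=\av_{I\ni i}\varphi(W_I)-U_n$.

\subsection{Cluster-robust projection covariance}
\begin{theorem}\label{t:cr}
Let $\hat\sigma_n^2:=n^{-1}\sum_g(\sum_{i\in\G_g}\hat X_i)^2$. Under the conditions of Theorem~\ref{t:clus}(c), $\hat\sigma_n^2/\sigma_n^2\xrightarrow{p}1$.
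\end{theorem}

\subsection{HAC projection covariance}
\begin{assumption}[HAC weights]\label{a:hac}
The function $\kappa:\mathbb R\to[-1,1]$ is even and integrable, has an integrable Fourier transform, and has finitely many discontinuities. It is continuous at $0$, with $\kappa(0)=1$. Further, $h_n\to\infty$ and $h_n=o(n)$.
\end{assumption}

\begin{theorem}\label{t:hac}
Let $\hat\sigma_n^2:=n^{-1}\sum_{i,j}\kappa((i-j)/h_n)\hat X_i\hat X_j$. Under Assumption~\ref{a:hac} and the conditions of Theorem~\ref{t:ned}(a), $\E|\hat\sigma_n^2-\sigma_n^2|\to0$.
\end{theorem}
\noindent These two results contain Theorems 4 and 5 of \citet{T26}. The latter assumes $h_n=o(\sqrt n)$, following \citet{DVWW17}.

\section{Conclusion}\label{sec:con}
In all three sampling schemes, a $U$-statistic is close to its projection because two random tuples are rarely linked twice. Keeping track of the size of the kernel in that count is enough to pass from finite-range dependence to near-epoch dependence. The passage uses the independence of the innovations, and NED on a mixing base is not covered.

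\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large\bf Supplementary Material\end{center}

Section~\ref{s:link} proves the counting lemma. Sections~\ref{s:clus} and~\ref{s:weak} deduce Theorems~\ref{t:clus}--\ref{t:ned} from it. Section~\ref{s:inf} concerns the variance estimators only.

\section{The Counting Lemma}\label{s:link}

\paragraph{Links.} Call random elements $V_1,\dots,V_n$ \emph{$d$-linked} if $[n]$ carries a reflexive symmetric relation with two properties. Each index is linked to at most $d$ indices, and $V_A$ is independent of $V_{A'}$ whenever no member of $A$ is linked to a member of $A'$. Clustered data are $m_n$-linked by common membership. An $m$-dependent sequence is $(2m+1)$-linked by $|i-j|\le m$.

A set $I$ is \emph{generic} if no two distinct members are linked. The variables $V_i$, $i\in I$, are then independent. If the members of $I$ are drawn at random one at a time, each is linked to an earlier one with probability at most $kd/(n-k)\leq 2kd/n$. Hence, among all $I$ or among those containing a given index,
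\begin{equation}\label{eq:rare}
\text{the proportion of non-generic sets is at most }2k^2d/n.
\end{equation}

\begin{lemma}\label{l:count}
Let $V_1,\dots,V_n$ be $d$-linked.
\begin{enumerate}
\item[(a)] If each $Y_i$ is a centred function of $V_i$, then $\|\sum_iY_i\|_2^2\le d\sum_i\|Y_i\|_2^2$.
\item[(b)] Let each $H_I$ be a function of $V_I$ with $\|H_I\|_2\le B$, and let $\E[H_I\mid V_i]=0$ whenever $I$ is generic and $i\in I$. Then $\|\av_IH_I\|_2\le B\min(1,3k^2d/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Unlinked pairs are orthogonal, and $\E[Y_iY_j]\le(\|Y_i\|_2^2+\|Y_j\|_2^2)/2$ for linked pairs.

(b) The bound $B$ is the triangle inequality. By \eqref{eq:rare}, setting $H_I=0$ for non-generic $I$ changes the average by at most $2k^2Bd/n$ in $L_2$, so assume this has been done. Fix $J$, and let $N(J)$ be the set of indices linked to some member of $J$; it has at most $kd$ elements. Suppose that $I$ is generic and $I\cap N(J)\subseteq\{i\}$ for some $i\in I$. Then $V_{I\setminus i}$ is independent of $(V_i,V_J)$, so
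\begin{equation}\label{eq:orth}
\E[H_IH_J]=\E\big[H_J\,\E[H_I\mid V_i,V_J]\big]=\E\big[H_J\,\E[H_I\mid V_i]\big]=0 .
\end{equation}
The proportion of sets $I$ with two or more members in $N(J)$ is at most $\binom k2(kd/n)^2$. Therefore $\|\av_IH_I\|_2^2=\av_J\av_I\E[H_IH_J]\le(k^2Bd/n)^2$.
\end{proof}

\paragraph{Decomposition.} Given any random variables $F_I$ and $p_{I,i}$, $i\in I$, put
\begin{equation}\label{eq:def}
X_i:=\av_{I\ni i}p_{I,i},\qquad H_I:=F_I-\sum_{i\in I}p_{I,i}.
\end{equation}
A given index lies in a proportion $k/n$ of the sets $I$, so
\begin{equation}\label{eq:dec}
\av_IF_I-\frac kn\sum_{i=1}^nX_i=\av_IH_I .
\end{equation}
The conditional-mean hypothesis of Lemma~\ref{l:count}(b) holds as soon as
\begin{equation}\label{eq:cond}
\E F_I=0\quad\text{and}\quad p_{I,i}=\E[F_I\mid V_i]\qquad\text{for all generic $I$ and all $i\in I$},
\end{equation}
because each $p_{I,j}$ with $j\ne i$ is then centred and independent of $V_i$.

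\paragraph{Uniform integrability.} A family $\{|Y|^r\}$ is UI exactly when $\sup\E(|Y|^r-M)_+\to0$ as $M\to\infty$. The function $y\mapsto(|y|^r-M)_+$ is convex. By Jensen's inequality, the property passes from the variables $Y$ to their conditional expectations and to their averages.

\section{Proofs for Clustered Sampling}\label{s:clus}

Lindeberg's theorem \citep[Theorem~27.2]{B95} is used in the following form. Let $T_n=\sum_g\xi_g$ be a sum of independent centred square-integrable variables, which may depend on $n$. If $\|T_n\|_2$ is bounded away from zero and
\begin{equation}\label{eq:lind}
\sum_g\E\big[\xi_g^2\ind{|\xi_g|>\varepsilon}\big]\to0\qquad\text{for every }\varepsilon>0,
\end{equation}
then $T_n/\|T_n\|_2\toN$.

\begin{lemma}\label{l:lind}
If Assumption~\ref{a:size} holds and $\{|Y_i|^r\}$ is UI, then $\xi_g:=n^{-1/2}\sum_{i\in\G_g}Y_i$ satisfies \eqref{eq:lind}.
\end{lemma}
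\begin{proof}
The cluster means $\bar Y_g$ have UI $r$th powers, and $\xi_g=n_g\bar Y_g/\sqrt n$. The sum in \eqref{eq:lind} is at most
\[
\varepsilon^{2-r}\,\frac{\sum_gn_g^r}{n^{r/2}}\,\max_g\E\big[|\bar Y_g|^r\ind{|\bar Y_g|>\varepsilon\sqrt n/m_n}\big]\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clus}]
Take $V_i=W_i$, $d=m_n$ and $F_I=\varphi(W_I)$. For generic $I$, let $p_{I,i}=\E[F_I\mid W_i]$. For all other $I$, let $p_{I,i}$ be the projection \eqref{eq:proj} itself. With this choice \eqref{eq:def} reproduces \eqref{eq:proj} exactly, so $R_n=\av_IH_I$ by \eqref{eq:dec}. Condition \eqref{eq:cond} holds, $\|H_I\|_2\le C$, and $\{|X_i|^r\}$ is UI.

Lemma~\ref{l:count} gives $\|R_n\|_2\le Cd/n$ and $\|S_n\|_2\le C\sqrt d$, which prove (a) and (b). Lemma~\ref{l:lind} and Lindeberg's theorem give $S_n/\sigma_n\toN$. Part (c) follows from $\sqrt n\,U_n=kS_n+\sqrt nR_n$ and $d/\sqrt n\to0$.
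\end{proof}

\section{Proofs for Weak Dependence}\label{s:weak}

The next lemma is the classical blocking argument, as in \citet{HR48}.

\begin{lemma}\label{l:clt}
Let $S_n=n^{-1/2}\sum_{i}Y_i$ for a centred array $(Y_i)$, and let $\|S_n\|_2\ge\lambda>0$. Then $S_n/\|S_n\|_2\toN$ in each of the following cases.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,\lambda/2)$ there are $T_n$ with $\sup_n\|S_n-T_n\|_2\le\varepsilon$ and $T_n/\|T_n\|_2\toN$.
\item[(b)] The rows are $m$-dependent for a fixed $m$, and $\{Y_i^2\}$ is UI.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The two standardised variables are within $2\varepsilon/\lambda$ in $L_2$, so their characteristic functions at $t$ differ by at most $2|t|\varepsilon/\lambda$. Let $n\to\infty$ and then $\varepsilon\to0$.

(b) Cut the positive integers into consecutive blocks of a fixed length $b>m$. Form $T_n$ from $S_n$ by replacing $Y_i$ with $0$ at the last $m$ indices of each block. At most $mn/b$ terms are removed, so $\|S_n-T_n\|_2^2\le C(2m+1)m/b$ by Lemma~\ref{l:count}(a). This is at most $\varepsilon^2$ for large $b$, and then $\|T_n\|_2\ge\lambda/2$. The blocks are now independent clusters of size at most $b$. Lemma~\ref{l:lind} with $r=2$ and Lindeberg's theorem give $T_n/\|T_n\|_2\toN$, and (a) applies.
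\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mdep}]
Repeat the proof of Theorem~\ref{t:clus} with $d=2m+1$ and $r=2$, using Lemma~\ref{l:clt}(b) for the normality of $S_n/\sigma_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ned}]
Let $F_I:=\varphi(W_I)$ and $p_{I,i}:=\E^*\varphi(W_i,W^*_{I\setminus i})$, so that $R_n=\av_IH_I$ by \eqref{eq:dec}. With $\theta_I^{(m)}:=\E\varphi(W_I^{*(m)})$, their window versions are
\[
F_I^{(m)}:=\varphi(W_I^{(m)})-\theta_I^{(m)},\qquad
p_{I,i}^{(m)}:=\E^*\varphi(W_i^{(m)},W^{*(m)}_{I\setminus i})-\theta_I^{(m)}.
\]
Every $p_{I,i}^{(m)}$ is centred. Define $X_i^{(m)}$ and $H_I^{(m)}$ by \eqref{eq:def}, and put $S_n^{(m)}:=n^{-1/2}\sum_iX_i^{(m)}$ and $R_n^{(m)}:=\av_IH_I^{(m)}$.

\emph{Step 1 (approximation).} Assumption~\ref{a:ker} gives $\|D\|_2\le C\rho_m$. In branch (a) this is immediate. In branch (b), truncate as in \citet{T26}. Since $\Prob(L>M)\le CM^{-1-\delta}$ for all $M>0$, H\"older's inequality gives
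\[
\|D\|_2\le M\nu_m+\|D\|_r\,\Prob(L>M)^{1/2-1/r}\le M\nu_m+CM^{-\tau}.
\]
Take $M=\nu_m^{-1/(1+\tau)}$; if $\nu_m=0$, then $D=0$.

Now replace the $k$ arguments one at a time. This bounds both $\varphi(W_I)-\varphi(W_I^{(m)})$ and $\varphi(W_I^*)-\varphi(W_I^{*(m)})$ by $C\rho_m$ in $L_2$. For the second difference, note that removing the stars from any single coordinate does not change its law. The same remark and Jensen's inequality then give, for all $m\ge0$,
\begin{equation}\label{eq:approx}
\|F_I-F_I^{(m)}\|_2+\|p_{I,i}-p_{I,i}^{(m)}\|_2\le C\rho_m\le C(m+1)^{-\eta}.
\end{equation}

\emph{Step 2 (links).} Given $m$, let $V_i$ be the block of innovations that defines $W_i^{(m)}$. These blocks are $(2m+1)$-linked by $|i-j|\le m$. For every $m'\le m$, the variable $W_i^{(m')}$ is a function of $V_i$. If $I$ is generic, then $W_{I\setminus i}^{(m')}$ is independent of $V_i$ and has the law of $W_{I\setminus i}^{*(m')}$. Hence $(F^{(m')},p^{(m')})$ satisfies \eqref{eq:cond} for every $m'\le m$. When $m=0$ all sets are generic, so the bound on $\|\varphi(W_I^{(0)})\|_2$ shows that $F_I^{(0)}$ and $p_{I,i}^{(0)}$ are bounded in $L_2$.

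\emph{Step 3 (doubling).} Use the windows $m=2^j-1$, $j\geq0$. For each quantity $Y$ above, write $\Delta_0Y:=Y^{(0)}$ and $\Delta_jY:=Y^{(2^j-1)}-Y^{(2^{j-1}-1)}$ for $j\ge1$. By \eqref{eq:approx}, $Y=\sum_{j\geq0}\Delta_jY$ in $L_2$ for each $n$. By \eqref{eq:approx} and Step 2, $\Delta_jX_i$ and $\Delta_jH_I$ have norms at most $C2^{-j\eta}$ and satisfy the hypotheses of Lemma~\ref{l:count} with $d=2^{j+1}$. Thus
\begin{equation}\label{eq:geo}
\|\Delta_jS_n\|_2\le C2^{j(1/2-\eta)},\qquad
\|\Delta_jR_n\|_2\le C2^{-j\eta}\min(1,2^j/n)\le C2^{j(\gamma-\eta)}n^{-\gamma}.
\end{equation}
Summing over $j$ gives $\|S_n\|_2\le C$ and $\|R_n\|_2\le Cn^{-\gamma}$. This proves (a) and (b).

\emph{Step 4 (normality).} For fixed $m$, the squares of the $X_i^{(m)}$ are UI. Indeed, the terms $p_{I,i}^{(m)}$ with generic $I$ are conditional expectations of the $F_I^{(m)}$, whose squares are UI. The other terms are bounded in $L_2$ by \eqref{eq:approx} and Step 2, so by \eqref{eq:rare} their contribution to $X_i^{(m)}$ tends to zero in $L_2$, uniformly in $i$.

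Given $\varepsilon\in(0,\lambda/2)$, \eqref{eq:geo} provides an $m$ with $\sup_n\|S_n-S_n^{(m)}\|_2\le\varepsilon$, so that $\|S_n^{(m)}\|_2\geq\lambda/2$. Lemma~\ref{l:clt}(b) applies to $S_n^{(m)}$, and Lemma~\ref{l:clt}(a) then gives $S_n/\sigma_n\toN$. Together with (a), this proves (c).
\end{proof}

\section{Proofs for Feasible Inference}\label{s:inf}

Both proofs rest on one bound for the estimation error $e_i:=\hat X_i-X_i$.

\begin{lemma}\label{l:err}
Uniformly in $i$, $\|e_i\|_2\le C\sqrt{m_n/n}$ in the setting of Theorem~\ref{t:clus}, and $\|e_i\|_2\le C/\sqrt n$ in that of Theorem~\ref{t:ned}.
\end{lemma}
\begin{proof}
Fix $i$ and write $e_i=\av_{I\ni i}A_I-U_n$, with $A_I:=F_I-p_{I,i}$. Part (b) of each theorem bounds $U_n$.

For $d$-linked data, suppose that $A_I$ is a function of $V_I$ with $\|A_I\|_2\le B$, and that $\E[A_I\mid V_i]=0$ for generic $I$. By \eqref{eq:rare}, the non-generic sets contribute at most $B\min(1,2k^2d/n)$ to the norm of the average. For generic $I,J\ni i$, the calculation \eqref{eq:orth} gives $\E[A_IA_J]=0$ unless $I\setminus i$ meets $N(J)$. For each $J$, this happens for a proportion at most $k^2d/(n-1)$ of the sets $I\ni i$. Hence $\|\av_{I\ni i}A_I\|_2\le CB\sqrt{d/n}$.

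For clusters, take $d=m_n$. Under NED, apply the bound to $\Delta_jA_I$, with $B=C2^{-j\eta}$ and $d=2^{j+1}$, and sum over $j$.
\end{proof}

\subsection{Cluster-robust estimator}
\begin{proof}[Proof of Theorem~\ref{t:cr}]
Let $\xi_g:=n^{-1/2}\sum_{i\in\G_g}X_i$ and $\tilde\sigma_n^2:=\sum_g\xi_g^2$, which has mean $\sigma_n^2$. The triangle inequality in $\mathbb R^G$ and Lemma~\ref{l:err} give
\[
\E(\hat\sigma_n-\tilde\sigma_n)^2\le\frac1n\sum_gn_g^2\max_i\|e_i\|_2^2\le\frac{Cm_n^2}n\to0 .
\]
By Lemma~\ref{l:lind}, $\sum_g\xi_g^2\ind{|\xi_g|>\varepsilon}\to0$ in $L_1$. The rest of $\tilde\sigma_n^2$ is a sum of independent terms whose total variance is at most $\varepsilon^2\sigma_n^2$. Therefore $\limsup_n\E|\tilde\sigma_n^2/\sigma_n^2-1|\le\varepsilon/\lambda$ for every $\varepsilon>0$. Since $\sigma_n\geq\lambda$, the two estimates give $\hat\sigma_n/\sigma_n\xrightarrow{p}1$.
\end{proof}

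\subsection{HAC estimator}
\begin{proof}[Proof of Theorem~\ref{t:hac}]
Put $\kappa_{ij}:=\kappa((i-j)/h_n)$ and $K_n:=n^{-1}\sum_{|\ell|<n}|\kappa(\ell/h_n)|$. For random vectors $Y,Z\in\mathbb R^n$, define
\[
Q(Y,Z):=\frac1n\sum_{i,j}\kappa_{ij}Y_iZ_j,\qquad
\|Y\|_*:=\sup\Big\{\Big\|\sum_ia_iY_i\Big\|_2:\ a\in\mathbb R^n,\ \sum_ia_i^2\le1\Big\}.
\]
Then $\hat\sigma_n^2=Q(X+e,X+e)$. Lemma~\ref{l:count}(a) gives $\|\Delta_jX\|_*\le C2^{j(1/2-\eta)}$, so $\|X\|_*\le C$.

By Fourier inversion there is an integrable $f$ such that $\kappa(x)=\int e^{\mathrm i\omega x}f(\omega)\,d\omega$ at every continuity point of $\kappa$, hence outside a finite set. By the Riemann--Lebesgue lemma, $\kappa(x)\to0$ as $|x|\to\infty$. Since $h_n=o(n)$, it follows that $K_n\to0$.

\emph{Step 1 (removing the estimation error).} Lemma~\ref{l:err} and Cauchy--Schwarz give
\[
\E|Q(e,e)|\le CK_n,\qquad
\E|Q(X,e)|\le\max_j\|e_j\|_2\Big\|\sum_i\kappa_{ij}X_i\Big\|_2\le C\sqrt{K_n}.
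\]
It remains to show that $\E|Q(X,X)-\sigma_n^2|\to0$.

\emph{Step 2 (reduction to bounded $m$-dependent variables).} As in \citet{JD00}, substitute the Fourier representation of $\kappa$. Then $Q(Y,Z)$ equals
\[
\int\Big(\frac1{\sqrt n}\sum_se^{\mathrm i\omega s/h_n}Y_s\Big)\Big(\frac1{\sqrt n}\sum_te^{-\mathrm i\omega t/h_n}Z_t\Big)f(\omega)\,d\omega
\]
plus a bounded multiple of $n^{-1}\sum_sY_sZ_{s-\ell}$ for each lag $\ell$ such that $\ell/h_n$ is a discontinuity of $\kappa$. Cauchy--Schwarz and $\|Y_s\|_2\le\|Y\|_*$ yield
\begin{equation}\label{eq:cont}
\E|Q(Y,Z)|\le C\|Y\|_*\|Z\|_*.
\end{equation}
Given $\varepsilon\in(0,1)$, choose $m$ with $\|X-X^{(m)}\|_*\le\varepsilon$ for all $n$. Let $Y_i$ be $X_i^{(m)}$ clipped to $[-M,M]$ and recentred. The squares of the $X_i^{(m)}$ are UI, so Lemma~\ref{l:count}(a) gives $\|X^{(m)}-Y\|_*\le\varepsilon$ for all $n$ once $M$ is large. Put $v_n:=\V[n^{-1/2}\sum_iY_i]$. Then $|\sigma_n^2-v_n|\le C\varepsilon$, and \eqref{eq:cont} applied to $Q(X-Y,X+Y)$ gives $\E|Q(X,X)-Q(Y,Y)|\le C\varepsilon$.

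\emph{Step 3 (mean and variance).} Only lags up to $m$ enter $\E Q(Y,Y)$, and their weights tend to one. Thus $\E Q(Y,Y)-v_n\to0$.

Next, $\operatorname{Cov}(Y_iY_j,Y_sY_t)=0$ unless both $s$ and $t$ are within $2m$ of $\{i,j\}$. To see this, suppose that $s$ is not. If $|s-t|>m$, then $Y_s$ is centred and independent of the other three variables. If $|s-t|\le m$, then the two pairs are independent. Each $(i,j)$ therefore has a bounded number of partners $(s,t)$, and $\V[Q(Y,Y)]\le C_{m,M}\,n^{-2}\sum_{i,j}|\kappa_{ij}|\le C_{m,M}K_n\to0$.

Hence $\limsup_n\E|Q(X,X)-\sigma_n^2|\le C\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

\end{document}
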